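# Dimension Thresholds of Rank-based Tests for High Dimensional Mean Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of squared Wilcoxon statistics are used to test high dimensional means, and their null theory assumes that the coordinates form a mixing sequence. We determine how large the dimension $p$ can be without any such assumption. For sample sizes $n\le m$, the weighted chi-square approximation to the two sample statistic holds for all distributions with continuous margins if and only if
$$p\left\{\frac{(m-n)^2}{nm(n+m)}+\frac1{n^2}\right\}\to0 .$$
The range is therefore $p=o(n^2)$ for equal samples, but only $p=o(n)$ for any fixed unequal allocation. Every non-Gaussian normal scale mixture, including the multivariate $t$, attains this threshold, and for these mixtures we find the null law in every dimension. Beyond the threshold the usual test has the wrong size and its permutation version loses power. A correction restores both. The one sample statistic has worst-case threshold $n^2$, and it is valid in every dimension under normal scale mixtures.

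*Keywords:* High dimensional test, Multivariate $t$ distribution, Rank-based test, Unequal sample sizes.

## 1 Introduction

Most tests for a high dimensional mean aggregate coordinatewise statistics. Sum-type tests (Bai and Saranadasa, 1996; Chen and Qin, 2010) target dense alternatives, and max-type tests (Cai et al., 2014) target sparse ones. For heavy-tailed data, Ouyang et al. (2022) proposed summing squared Wilcoxon signed-rank or Wilcoxon-Mann-Whitney statistics, and Kong et al. (2022) studied related composite tests. Zhang and Feng (2024) added a max-type rank test and merged it with the sum by a Cauchy combination. In all three papers, the null law of the sum is derived from strong mixing along the coordinates.

Mixing is an awkward assumption for heavy-tailed data. The coordinates of a multivariate $t$ vector share one random scale, so the two sample statistics of arbitrarily distant coordinates remain dependent. Zhang and Feng (2024) nevertheless report accurate sizes under the $t_3$ distribution, in simulations whose two samples always have the same size. Each coordinate statistic is distribution-free. Up to what dimension does this protect their sum, and does the equality of the sample sizes matter?

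We answer both questions. Let $d\le p$ be the effective dimension of the Spearman correlation matrix, and let $n\le m$ be the sample sizes.

- For $d=o(n^2)$ we find the null law of the sum under every distribution with continuous margins. It is that of a weighted chi-square variable plus a Gaussian term proportional to $m-n$.
- For normal scale mixtures we find the null law for all $d$. A non-Gaussian term of Cramér-von Mises type enters at $d\asymp n^2$. With a fixed unequal allocation and $d\gg n$, the size of the usual test tends to $1/2$.
- Permutation calibration restores the size but not the power. Deleting products that share an observation restores both.

The closest general results concern sums of independent vectors. For their squared norm, Gaussian approximation holds when $d=o(n)$ and can fail otherwise, with scale mixtures as counterexamples (Fang and Koike, 2024; Naumov et al., 2026). The Euclidean coupling for U-statistics of Li et al. (2026) also needs a dimension below $n$. The range $d=o(n^2)$ cannot be reached by linearizing the rank statistics. It arises because the nonlinear part of the statistic cancels the diagonal part of the squared linearization.

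Several of our tools come from earlier work. Lindeberg replacement was applied to high dimensional quadratic forms by Xu et al. (2014) and Wang and Xu (2022). Deleting overlapping products is the device of Chen and Qin (2010). Chakraborty and Chaudhuri (2017) used it for spatial ranks and analysed scale mixtures by conditioning on the scales. That a balanced design can remove a kurtosis effect is classical for $F$ tests (Box and Watson, 1962). To our knowledge, the thresholds and null laws below are new.

Section 2 states the results for one and two samples. Section 3 evaluates them in an example, and Section 4 concludes. The proofs are in the Appendix.

## 2 High dimensional mean test

Let $X\in\mathbb R^p$ have continuous marginal distribution functions $F_1,\dots,F_p$. Let $u$ be the vector with coordinates $\sqrt3\{2F_i(X_i)-1\}$. Its covariance matrix $R$ is the Spearman correlation matrix. Write $\lambda_1$ for the largest eigenvalue of $R$, and put
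$$B=\operatorname{tr}R^2,\qquad d=p^2/B\in[1,p].$$
The reference law is that of $\|G\|^2$ with $G\sim N(0,R)$. It is a weighted chi-square law with mean $p$ and variance $2B$, and it is asymptotically normal when $\lambda_1^2=o(B)$.

We write $\mathcal K$ for the Kolmogorov distance between laws and $z_\alpha$ for the upper $\alpha$ quantile of $N(0,1)$. Limits are taken as $n\to\infty$. The dimension, the second sample size and the distribution may all depend on $n$.

Some results concern the following model, which contains every multivariate $t$ distribution.

**Assumption 2.1.** Each observation equals its location vector plus $\xi Z$. Here $Z\sim N(0,\Sigma)$ for an arbitrary correlation matrix $\Sigma=(\sigma_{ik})$, and $\xi>0$ is independent of $Z$, with a law that does not depend on $n$.

The unit diagonal is no restriction, since the statistics are invariant under rescaling of coordinates.

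### 2.1 One sample test

Let $X_1,\dots,X_n$ be independent copies of $X$. The null hypothesis is that every margin is symmetric about zero. The centered signed-rank statistic of coordinate $i$ and the sum-type statistic are
$$W_i=\sum_{j\le l}\operatorname{sgn}(X_{ji}+X_{li}),\qquad S^{(1)}=\frac{6}{n(n+1)(2n+1)}\sum_{i=1}^pW_i^2 .$$

**Theorem 2.1.** *Under the null hypothesis the following hold.*

*(i) For an absolute constant $C$, $\ \mathcal K(S^{(1)},\|G\|^2)\le C(d/n^2)^{1/28}$.*

*(ii) If $p$ is a power of two, there is a centrally symmetric distribution with uniform margins and $R=I$ for which $\mathcal K(S^{(1)},\|G\|^2)\ge\frac12\prod_{j<n}(1-j/p)$.*

*(iii) Under Assumption 2.1, $\mathcal K(S^{(1)},\|G\|^2)\to0$, with no restriction on $p$ or $\Sigma$.*

The bound in (ii) stays away from zero when $p/n^2$ does, so the range $d=o(n^2)$ in (i) is sharp. The example uses the birthday effect that also governs Pearson's statistic with $n^2$ cells (Rempała and Wesołowski, 2016). Part (iii) shows that a common scale is harmless for one sample.

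### 2.2 Two sample test

Let $X_1,\dots,X_n$ and $X_{n+1},\dots,X_N$ be the two samples, where $N=n+m$ and $n\le m$. Under the null hypothesis all observations are independent copies of $X$. Let $s_{jl}=\operatorname{sgn}(X_j-X_l)$, taken coordinatewise, and define
$$W_i=\sum_{j\le n<l}s_{jl,i},\qquad \kappa=\frac{3}{nm(N+1)},\qquad S^{(2)}=\kappa\sum_{i=1}^pW_i^2 .$$
Up to constant factors, $S^{(1)}$ and $S^{(2)}$ are the statistics of Ouyang et al. (2022). The design enters through
$$\beta=\frac{m-n}{\sqrt{nmN}},\qquad \delta=\beta^2+\frac1{n^2}.$$

**Theorem 2.2.** *Let $(G,\Gamma)$ be centered Gaussian with the covariance matrix of $(u,\|u\|^2)$. Under the null hypothesis the following hold for every distribution with continuous margins.*

*(i) For an absolute constant $C$, $\ \mathcal K(S^{(2)},\|G\|^2+\beta\Gamma)\le C(d/n^2)^{1/28}$.*

*(ii) If $d=o(n^2)$, then $\mathcal K(S^{(2)},\|G\|^2)\to0$ if and only if $\beta^2\operatorname{Var}\|u\|^2=o(B)$. In particular, the convergence holds whenever $d\delta\to0$.*

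Under Assumption 2.1 we can remove the restriction on $d$. Let $F(t)=E\Phi(t/\xi)$ be the common margin. Let $\Psi$ be the centered Gaussian element of $L^2(F)$ with the covariance of the random function $t\mapsto\Phi(t/\xi)$. Define
$$\Lambda=-12\int(2F-1)\Psi\,dF,\qquad \Omega=12\int(\Psi^2-E\Psi^2)\,dF,\qquad \tau^2=\operatorname{Var}\Lambda .$$
We consider the test that rejects when $T=(S^{(2)}-p)/\sqrt{2B}$ exceeds $z_\alpha$.

**Theorem 2.3.** *Suppose that the null hypothesis and Assumption 2.1 hold, and that $\xi$ is not constant. Then $\tau^2>0$ and $\operatorname{Var}\Omega>0$, and the following hold.*

*(i) With $G$ independent of $\Psi$, and with no restriction on $p$, $m$ or $\Sigma$,*
$$\mathcal K\Big(S^{(2)},\ \|G\|^2+p\beta\Lambda+\frac pn\,\Omega\Big)\to0 .$$

*(ii) $\mathcal K(S^{(2)},\|G\|^2)\to0$ if and only if $d\delta\to0$.*

*(iii) Let $\lambda_1^2=o(B)$ and $b\in[0,\infty]$. If $n\beta\to\infty$ and $d\beta^2\to b$, then*
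$$P(T>z_\alpha)\to1-\Phi\big(z_\alpha/\sqrt{1+b\tau^2/2}\,\big).\tag{2.1}$$
*If $n\beta\to0$ and $d/n^2\to b$, the limit is $P(\mathcal N+\sqrt{b/2}\,\Omega>z_\alpha)$, where $\mathcal N\sim N(0,1)$ is independent of $\Omega$. For $b=\infty$ these two limits are $1/2$ and $P(\Omega>0)$.*

Taking $\Sigma=I$ gives $d=p$. Theorems 2.2 and 2.3 together then show that the chi-square approximation holds uniformly over all distributions with continuous margins **if and only if $p\delta\to0$**. The critical dimension $1/\delta$ has order $n^2$ when $m-n=O(\sqrt n)$, and order $n$ when $m/n$ stays away from one.

The extra terms in Theorem 2.3 arise because the realized scales of the two samples differ by chance. This shifts the conditional mean of every $W_i^2$ by the same amount, which autocovariances centered at the sample mean cannot reveal. When $d\delta\to\infty$, we have $|T|\to\infty$ in probability. A Cauchy combination then inherits the size of the sum test, provided the p-value of the max test stays away from 0 and 1 in probability.

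The shift comes from products that share an observation, so we delete them. Put $A_{ji}=\sum_{l>n}s_{jl,i}$ for $j\le n$, and $A_{li}=\sum_{j\le n}s_{jl,i}$ for $l>n$. Define
$$\tilde S=\kappa\sum_{j\ne j'\le n}\ \sum_{l\ne l'>n}\langle s_{jl},s_{j'l'}\rangle=\kappa\sum_{i=1}^p\Big(W_i^2-\sum_{k=1}^NA_{ki}^2+nm\Big).$$
The second form can be computed in $O(pN\log N)$ operations. Let $\hat R_1,\hat R_2$ be the sample Spearman correlation matrices of the two samples, and put
$$\hat B=\operatorname{tr}(\hat R_1\hat R_2),\qquad \tilde T=\tilde S/\sqrt{2\hat B}.$$

**Theorem 2.4.** *Under the null hypothesis, suppose that $d=o(n^2)$ or that Assumption 2.1 holds. Then, for any $m\ge n$, $\mathcal K(p+\tilde S,\|G\|^2)\to0$ and $\hat B/B\to1$ in probability. If also $\lambda_1^2=o(B)$, then $\tilde T\to N(0,1)$ in distribution.*

One could instead keep $S^{(2)}$ and calibrate it by permutation. The next theorem compares the two options. Let $\mu$ be the difference of the two location vectors, and put
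$$\Delta=12\Big(\int F'(t)^2dt\Big)^2\frac{nm}{N}\|\mu\|^2 .$$

**Theorem 2.5.** *Suppose that Assumption 2.1 holds with $E\xi^{-2}<\infty$, that $\lambda_1^2=o(B)$, and that $\|\mu\|_\infty\to0$.*

*(i) $P(\tilde T>z_\alpha)=\Phi(\Delta/\sqrt{2B}-z_\alpha)+o(1)$.*

*(ii) If $\xi$ is not constant, $d\delta\to\infty$ and $\Delta=o(p\sqrt\delta)$, then the level $\alpha$ permutation test based on $S^{(2)}$ has power at most $\alpha+o(1)$.*

For example, take multivariate $t$ data with $\Sigma=I$, $m=2n$ and $p\gg n$. If the signal is spread evenly and $\sqrt p/n\ll\|\mu\|^2\ll p/n^{3/2}$, the corrected test has power tending to one, while the permutation test is asymptotically powerless.

## 3 Numerical illustration

Appendix B shows that $\tau^2=\operatorname{Var}\phi(\xi)$, where $\phi(x)=E(u_1^2\mid\xi=x)-1$. The Gaussian arcsine formula gives
$$\phi(x)=\frac6\pi E\arcsin\frac{x^2}{\sqrt{(x^2+\xi_1^2)(x^2+\xi_2^2)}}-1,$$
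with $\xi_1,\xi_2$ independent copies of $\xi$. For the mixture $0.8N(0,I)+0.2N(0,9I)$ we obtain $\tau^2\approx0.184$, and $\Omega$ is approximately $0.0528(\chi_1^2-1)$.

Table 1 evaluates (2.1) at $b=p\beta^2$. The entries are values of the asymptotic formula, not simulation results. The omitted $\Omega$ term contributes less than 1% of the variance in every cell.

*Table 1: Approximate sizes of $T$ at level 0.05, with $n+m=200$.*

| $(n,m)$ | $p=200$ | $p=600$ | $p=5000$ | $p=20000$ |
|---|---|---|---|---|
| (100, 100) | 0.050 | 0.050 | 0.050 | 0.050 |
| (80, 120) | 0.051 | 0.054 | 0.081 | 0.151 |
| (50, 150) | 0.060 | 0.080 | 0.207 | 0.326 |
| (20, 180) | 0.100 | 0.170 | 0.347 | 0.420 |

With unequal samples the predicted distortion appears at ordinary dimensions. With equal samples the variance doubles only near $p=360n^2$, although the size eventually tends to $P(\chi_1^2>1)\approx0.317$. The $t_3$ simulations of Zhang and Feng (2024) have $n=m\ge100$ and $p\le600$, well inside the range $p=o(n^2)$ of Theorem 2.2.

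## 4 Conclusion

The sum-type rank tests need no mixing assumption below a threshold set by the design, and the multivariate $t$ distribution attains that threshold for two samples. With unequal samples, $\tilde S$ is preferable to $S^{(2)}$. The thresholds are sharp, but we have not optimized the exponent $1/28$. We have also not studied the joint law of these statistics with the maximum.

## Appendix

We use two published facts about a polynomial $Y$ of degree at most $k$ in jointly Gaussian variables. Both extend to $L^2$ limits.

- Hypercontractivity: $\|Y\|_4\le3^{k/2}\|Y\|_2$ (Janson, 1997, Chapter 5).
- Anti-concentration: for $k=2$, $\sup_xP(|Y-x|\le\epsilon\operatorname{sd}Y)\le C\epsilon^{1/2}$ (Carbery and Wright, 2001).

For nonconstant $Y_n,Y_n'$ of degree at most two, these facts give the following.

**(P1)** If $\mathcal K(Y_n,Y_n')\to0$ and the means are equal, then $\operatorname{Var}Y_n/\operatorname{Var}Y_n'\to1$. Indeed, after centering and dividing by the larger standard deviation, the fourth moments are bounded.

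**(P2)** Standardize $Y_n$ and an arbitrary $A_n$ by the mean and standard deviation of $Y_n$. If the difference of their characteristic functions tends to zero pointwise, then $\mathcal K(A_n,Y_n)\to0$. Indeed, the standardized $Y_n$ are tight and all their limit laws are continuous.

We also use Lindeberg's inequality. Let $Y(y_1,\dots,y_N)$ be affine in each argument. Replace independent centered vectors $y_j$, one at a time, by independent centered Gaussian vectors with the same covariances. By Taylor's formula, $Ef(Y)$ changes by at most
$$\|f'''\|_\infty\sum_j\big(E|I_j|^3+E|I_j'|^3\big),\tag{L}$$
where $I_j$ and $I_j'$ are the parts of $Y$ linear in the $j$th argument, before and after its replacement.

### Appendix A: Proof of Theorem 2.1 (i), (ii) and Theorem 2.2

We treat both problems together. Let $V_i$ be $W_i$ divided by its null standard deviation, so that $S=\sum_iV_i^2$. Let $u_j$ denote the vector $u$ of observation $j$.

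For two samples, put $c_j=\sqrt{m/(nN)}$ for $j\le n$ and $c_j=-\sqrt{n/(mN)}$ for $j>n$. Let $\mathcal P=\{(j,l):j\le n<l\}$ and $\omega^2=3/(nmN)$, and define
$$g_{jl}=s_{jl}-(u_j-u_l)/\sqrt3 .$$
For one sample, put $N=n$, $\beta=0$ and $c_j=n^{-1/2}$. Let $\mathcal P=\{(j,l):j<l\}$ and $\omega^2=3/n^3$, and define
$$g_{jl}=\operatorname{sgn}(X_j+X_l)-(u_j+u_l)/\sqrt3 .$$
In both cases
$$\sum_jc_j^2=1,\qquad c_j^2\le\frac1n,\qquad \beta^2\le\frac1n,\qquad \omega^2|\mathcal P|\le\frac3n,\qquad c_j^2-\frac1N=\beta c_j .$$

**Lemma A.1.** *We have $V_i^2=1+Q_i+\beta L_i+J_i+e_i$ with $\|e_i\|_2\le C/n$, where*
$$Q_i=\sum_{j\ne k}c_jc_ku_{ji}u_{ki},\qquad L_i=\sum_jc_j(u_{ji}^2-1),\qquad J_i=2\omega\sum_{(j,l)\in\mathcal P}\sum_{k\ne j,l}c_kg_{jl,i}u_{ki}.$$

*Proof.* We drop the index $i$. For $t$ uniform on $[-1,1]$ and $|a|\le1$,
$$E\operatorname{sgn}(a\pm t)=a,\qquad E\{t\operatorname{sgn}(a\pm t)\}=\pm(1-a^2)/2 .$$
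Hence $g_{jl}$ has mean zero given either observation. Moreover,
$$E(g_{jl}u_j\mid X_l)=-\frac{u_l^2-1}{2\sqrt3},\qquad E(g_{jl}u_l\mid X_j)=\pm\frac{u_j^2-1}{2\sqrt3},\tag{A.1}$$
with the plus sign for two samples and the minus sign for one.

Put $\ell=\sum c_ju_j$ and $r=\omega\sum_{\mathcal P}g_{jl}$. Then $\|\ell\|_4\le C$. In the expansion of $Er^4$, only terms in which every index is repeated survive, so $Er^4\le C\omega^4|\mathcal P|^2\le C/n^2$.

For two samples, $V=\sqrt{N/(N+1)}(\ell+r)$. For one sample, $W=(n-1)\sum u_j/\sqrt3+\sum_{\mathcal P}g_{jl}+\sum\operatorname{sgn}X_j$. In both cases $\|V-\ell-r\|_4\le C/n$. Therefore, up to an error $O(1/n)$ in $L^2$,
$$V^2=\ell^2+2\ell r=1+Q+\sum_jc_j^2(u_j^2-1)+J+2\omega\sum_{\mathcal P}g_{jl}(c_ju_j+c_lu_l).$$

The last sum is centered, and its second order Hoeffding component has variance at most $C\omega^2|\mathcal P|/n\le C/n^2$. By (A.1), its first order component is $-N^{-1}\sum(u_j^2-1)$ for two samples. For one sample it is $-(n-1)n^{-2}\sum(u_j^2-1)$, which differs from the same expression by $O(n^{-3/2})$ in $L^2$. The identity $c_j^2-1/N=\beta c_j$ completes the proof. ∎

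From now on $Q,L,J$ denote the sums over $i$. Put $\eta=\sqrt d/n=p/(n\sqrt B)$, so that $\eta\ge1/n$. We may assume $\eta\le1$.

Terms of $J$ with different index sets $\{j,l,k\}$ are orthogonal, and $E\langle g_{jl},u_k\rangle^2=Eg_{jl}^\top Rg_{jl}\le C\lambda_1p$. Since $\lambda_1\le\sqrt B$,
$$EJ^2\le C\lambda_1p/n\le CB\eta,\qquad E\Big(\sum_ie_i\Big)^2\le Cp^2/n^2\le CB\eta.\tag{A.2}$$

Write $w_j=\|u_j\|^2-p$. The variable
$$Q+\beta L=\sum_{j\ne k}c_jc_k\langle u_j,u_k\rangle+\beta\sum_jc_jw_j$$
is affine in each pair $(u_j,w_j)$. We apply (L), replacing these pairs by independent copies $(G_j,\Gamma_j)$ of $(G,\Gamma)$. Put
$$\sigma^2=2B+\beta^2Ew_1^2=\operatorname{Var}(\|G\|^2+\beta\Gamma).$$
Every increment has the form
$$I_j=c_j\Big(2\sum_{k\ne j}c_k\langle y_j,y_k\rangle+\beta y_j^0\Big),$$
where each $(y_k,y_k^0)$ is either $(u_k,w_k)$ or $(G_k,\Gamma_k)$. Thus $\sum_jEI_j^2\le2\sigma^2$.

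For every choice of the $y$'s, and $j\ne k$,
$$E(y_j^\top Ry_j)^2\le3pB^{3/2},\qquad E\langle y_j,y_k\rangle^4\le9p^2B,\qquad E(y_j^0)^4\le Cp^2Ew_1^2 .\tag{A.3}$$
For the vectors $u_j$ these bounds follow from $\|u_j\|^2\le3p$ and $Eu_j^\top Ru_j=E\langle u_j,u_k\rangle^2=B$. For Gaussian vectors they follow from the usual fourth moment formulas and $\sqrt B\le p$.

Conditioning on $y_j$ gives
$$E\Big(\sum_{k\ne j}c_k\langle y_j,y_k\rangle\Big)^4\le9pB^{3/2}+9p^2B/n .$$
Since $\sum c_j^4\le1/n$ and $\beta^2\le1/n$, we obtain $\sum_jEI_j^4\le C\sigma^4\eta$. The Cauchy-Schwarz inequality then yields $\sum_jE|I_j|^3\le C\sigma^3\eta^{1/2}$.

After the replacement, the variable equals
$$\|G\|^2-p+\beta\Gamma-\sum_jc_j^2(\|G_j\|^2-p),\qquad (G,\Gamma)=\sum_jc_j(G_j,\Gamma_j).$$
The last sum has variance at most $2B/n\le2B\eta$. Together with (A.2), this shows that
$$\Big|Ef\Big(\frac{S-p}{\sigma}\Big)-Ef\Big(\frac{\|G\|^2-p+\beta\Gamma}{\sigma}\Big)\Big|\le C(\|f'\|_\infty+\|f'''\|_\infty)\eta^{1/2}.$$
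Smooth the indicator of a half-line at scale $\epsilon\le1$. By anti-concentration, the Kolmogorov distance is at most $C(\eta^{1/2}\epsilon^{-3}+\epsilon^{1/2})$. The choice $\epsilon=\eta^{1/7}$ proves Theorem 2.1 (i) and Theorem 2.2 (i).

In Theorem 2.2 (ii), necessity follows from (P1) and sufficiency from (P2). The final assertion follows from $\operatorname{Var}\|u\|^2\le Cp^2$.

For Theorem 2.1 (ii), let $h_1,\dots,h_p$ be the rows of a Hadamard matrix. Take $X=\zeta h_K$, where $\zeta$ is uniform on $[-1,1]$ and $K$ is independent and uniform on $\{1,\dots,p\}$. The margins are uniform and $R=I$.

The vector of signed-rank statistics is $\sum_jr_j\operatorname{sgn}(\zeta_j)h_{K_j}$, where $r_j$ is the rank of $|\zeta_j|$. If the $K_j$ are distinct, the rows are orthogonal and $S^{(1)}=p$ exactly. Hence $S^{(1)}$ has an atom of mass at least $\prod_{j<n}(1-j/p)$, whereas $\|G\|^2$ has a continuous law. ∎

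### Appendix B: Proof of Theorem 2.1 (iii) and Theorem 2.3

From here on, constants may depend on the law of $\xi$. Write $X_j=\xi_jZ_j$. A subscript $\xi$ denotes conditioning on all the scales.

Let $\zeta_i=(Z_{1i},\dots,Z_{Ni})$, and let $\Pi_q$ be the projection onto Hermite polynomials of degree $q$ on $\mathbb R^N$. Mehler's formula gives
$$\operatorname{Cov}\{f(\zeta_i),f^*(\zeta_k)\}=\sum_{q\ge1}\sigma_{ik}^q\langle\Pi_qf,\Pi_qf^*\rangle .$$
The entrywise powers $\Sigma^{\circ q}$ are positive semidefinite, and Schur's inequality gives $\|\Sigma^{\circ q}\|\le\|\Sigma\|$. We obtain three bounds.

**(a)** $\operatorname{Var}\sum_if_i(\zeta_i)\le\|\Sigma\|\sum_i\operatorname{Var}f_i$.

**(b)** If $f$ is even, then $\operatorname{Var}\sum_if(\zeta_i)\le\operatorname{tr}\Sigma^2\cdot\operatorname{Var}f$, because $\Pi_1f=0$.

**(c)** Let $y_i,y_i'$ be centered functions of $\zeta_i$, and suppose that the vectors $y$ and $y'$ depend on disjoint sets of observations. Then $E\langle y,y'\rangle^2\le\operatorname{tr}\Sigma^2\cdot\max_iEy_i^2\cdot\max_iEy_i'^2$.

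Expand $u_{ji}=\sum_{q\text{ odd}}b_q(\xi_j)H_q(Z_{ji})$ in orthonormal Hermite polynomials, and put $a_q=Eb_q(\xi)^2$. Then
$$\sum_qb_q^2\le3,\qquad \sum_qa_q=1,\qquad a_1>0,\qquad R=\sum_qa_q\Sigma^{\circ q}.$$
Only odd powers occur, so $a_1^2\operatorname{tr}\Sigma^2\le B\le\operatorname{tr}\Sigma^2$. Also $a_1\|\Sigma\|\le\lambda_1$.

*Step 1: separating the scales.* Let $v=E_\xi V_1^2$. Given the scales, $V_i^2-Q_i$ is an even function of $\zeta_i$ with mean $v$. By Lemma A.1, its unconditional variance is at most $C/n$. Hence (b) gives
$$E(S-pv-Q)^2\le CB/n.\tag{B.1}$$

*Step 2: the law of $Q$ given the scales.* We claim that, for every $t$,
$$E\Big|E_\xi e^{itQ/\sqrt B}-Ee^{it(\|G\|^2-p)/\sqrt B}\Big|\to0.\tag{B.2}$$

Truncate the Hermite expansions at degree $M$ to obtain $u_j^M$ and $Q^M$. Put $\epsilon_M=\sum_{q>M}a_q$. By orthogonality and (c), $E(Q-Q^M)^2\le CB\epsilon_M$.

Given the scales, the $u_j^M$ are independent and centered, with covariances $C_j=\sum_{q\le M}b_q(\xi_j)^2\Sigma^{\circ q}$. Replace them by Gaussian vectors $G_j$, using (L) conditionally. Each increment is a Gaussian polynomial of degree at most $2M$, with conditional second moment at most $Cc_j^2B$. By hypercontractivity, the conditional third absolute moments sum to at most $C_MB^{3/2}n^{-1/2}$.

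The resulting variable is $\|G'\|^2-\operatorname{tr}R'$, up to a centered diagonal term with conditional variance at most $CB/n$. Here $G'=\sum c_jG_j$ has covariance
$$R'=\sum_{q\le M}\hat a_q\Sigma^{\circ q},\qquad \hat a_q=\sum_jc_j^2b_q(\xi_j)^2 .$$
Each $\hat a_q$ tends to $a_q$ in $L^2$, so $E\|R'-R\|_F\le C\sqrt B\{\epsilon_M+o(1)\}$.

Represent $\|G'\|^2$ and $\|G\|^2$ as $z^\top R'z$ and $z^\top Rz$, with one standard normal vector $z$. Their centered difference has conditional variance $2\|R'-R\|_F^2$. Letting $n\to\infty$ and then $M\to\infty$ proves (B.2).

*Step 3: one sample.* Given the scales, $X_{11},\dots,X_{n1}$ are independent and symmetric. Their signs are therefore independent fair signs, independent of the absolute values, and so $v=1$. Now (B.1), (B.2) and (P2) prove Theorem 2.1 (iii).

*Step 4: two samples.* Work with one coordinate. A product $s_{jl}s_{j'l'}$ with four distinct indices has conditional mean zero. Hence
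$$v=\kappa\Big\{nm+\sum_{j\le n}\sum_{l\ne l'>n}K(\xi_j;\xi_l,\xi_{l'})+\sum_{l>n}\sum_{j\ne j'\le n}K(\xi_l;\xi_j,\xi_{j'})\Big\},$$
where
$$K(x;y,z)=\int\{2\Phi(t/y)-1\}\{2\Phi(t/z)-1\}\,d\Phi(t/x).$$
Any three distinct numbers satisfy $s_{12}s_{13}+s_{21}s_{23}+s_{31}s_{32}=1$. Therefore
$$K(x;y,z)+K(y;x,z)+K(z;x,y)=1.\tag{B.3}$$

We now take the Hoeffding decomposition of $v$ in the scales. Its mean is one.

The first order component of $K$ in $x$ is $\phi(x)/3$, where integration by parts gives
$$\phi(x)=3\int(2F-1)^2\,d\Phi(t/x)-1=-12\int(2F-1)\{\Phi(t/x)-F\}\,dF .$$
The first expression is strictly increasing in $x$, and the second shows that $\operatorname{Var}\phi(\xi)=\tau^2$. Thus $\tau^2>0$.

By (B.3), the first order components of $K$ in $y$ and $z$ are $-\phi/6$. In $v$, the coefficient of $\phi(\xi_j)$ is therefore $\kappa m(m-n)/3$ for $j\le n$, and $\kappa n(n-m)/3$ for $j>n$. So the first order component of $v$ is exactly
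$$\frac N{N+1}\,\beta\sum_jc_j\phi(\xi_j).$$

Apart from a constant, $v$ is a sum of two bounded U-statistics with bounded coefficients. Its second and third order components thus have $L^2$ norms $O(n^{-1})$ and $O(n^{-3/2})$. Along subsequences with $n\beta\to\infty$, both are $o(\sqrt\delta)$.

Along subsequences with $n\beta$ bounded we have $m/n\to1$, and we need the second order component. That of $K$ in $(y,z)$ is
$$\psi(y,z)=4\int\{\Phi(t/y)-F\}\{\Phi(t/z)-F\}\,dF .$$
Denote the one in $(x,y)$ by $\chi(x,y)$. By (B.3), $\chi(x,y)+\chi(y,x)=-\psi(x,y)$. With $\psi_{jk}=\psi(\xi_j,\xi_k)$ and likewise for $\chi$, the second order component of $v$ is
$$\kappa\Big[m\sum_{j\ne j'\le n}\psi_{jj'}+n\sum_{l\ne l'>n}\psi_{ll'}+2\sum_{j\le n<l}\{(m-1)\chi_{jl}+(n-1)\chi_{lj}\}\Big].$$
Each degenerate double sum has $L^2$ norm $O(n)$. Also $\kappa n\sim3/(2n^2)$ and $|c_jc_k|\sim1/(2n)$. The component therefore equals
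$$\frac3n\sum_{j\ne k}c_jc_k\psi_{jk}+o_P(1/n).$$

Put $\Psi_N=\sum_jc_j\{\Phi(\cdot/\xi_j)-F\}$. Let $\Lambda_N,\Omega_N$ be $\Lambda,\Omega$ with $\Psi_N$ in place of $\Psi$. Since $\sum c_j^2\psi_{jj}\to E\psi_{11}$ in probability, both cases give
$$v-1=\beta\Lambda_N+\Omega_N/n+o_P(\sqrt\delta).\tag{B.4}$$
The central limit theorem in $L^2(F)$ gives $\Psi_N\Rightarrow\Psi$, and hence $(\Lambda_N,\Omega_N)\Rightarrow(\Lambda,\Omega)$. As $\Psi\ne0$, we have $\operatorname{Var}\Omega>0$.

*Step 5: conclusion.* Put $\sigma_*^2=B+p^2\delta$. By (B.1) and (B.4),
$$S^{(2)}-p=Q+p\beta\Lambda_N+(p/n)\Omega_N+o_P(\sigma_*).\tag{B.5}$$
By (B.2), $Q/\sqrt B$ is asymptotically independent of the scales. The comparison variable in Theorem 2.3 (i) has degree two, mean $p$ and variance
$$2B+p^2\beta^2\tau^2+p^2n^{-2}\operatorname{Var}\Omega\asymp\sigma_*^2 .$$
Thus (P2) proves (i).

The ratio of this variance to $2B$ tends to one exactly when $d\delta\to0$. So (P1) and (P2) prove (ii). For (iii), divide the centered comparison variable by $\sqrt{2B}$ and use the asymptotic normality of $\|G\|^2$. ∎

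### Appendix C: Proof of Theorem 2.4

Write $\tilde S=\sum_i\tilde V_i$ and $D_i=V_i^2-\tilde V_i$. The Hoeffding components of $\tilde V_i$ of orders zero and one vanish. Those of $D_i$ of order at least two have norm $O(1/n)$, because $D_i$ is a constant plus two bounded U-statistics with bounded coefficients.

The terms $Q_i$ and $J_i$ have orders two and three. Lemma A.1 therefore gives $D_i=1+\beta L_i+O(1/n)$ in $L^2$, and hence
$$\|\tilde V_i-Q_i-J_i\|_2\le C/n .$$

If $d=o(n^2)$, the argument of Appendix A now applies with $\beta$ replaced by zero. Under Assumption 2.1, $\tilde V_i-Q_i$ is an even function of $\zeta_i$ with conditional mean zero and variance $O(1/n)$. Then (b) gives $E(\tilde S-Q)^2\le CB/n$, and (B.2) applies. In both cases $\mathcal K(p+\tilde S,\|G\|^2)\to0$.

We turn to $\hat B$. For $j\le n$ put $\hat u_j=\sqrt{3/(n^2-1)}\sum_{k\le n}s_{jk}$, and define $\hat u_l$ in the same way within the second sample. Let
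$$\hat B=\frac1{nm}\sum_{j\le n<l}\langle\hat u_j,\hat u_l\rangle^2,\qquad B^*=\frac1{nm}\sum_{j\le n<l}\langle u_j,u_l\rangle^2 .$$
The first formula agrees with the definition of $\hat B$. Each coordinate of $\hat u_j-u_j$ is bounded and has second moment $O(1/n)$. By the triangle inequality,
$$E\big(\sqrt{\hat B}-\sqrt{B^*}\big)^2\le E\big(\langle\hat u_1,\hat u_N\rangle-\langle u_1,u_N\rangle\big)^2 .$$
The two samples are independent, so the right side is at most $C(\lambda_1p/n+p^2/n^2)$, which is $o(B)$ if $d=o(n^2)$. Under Assumption 2.1 the vectors are odd functions of the $Z_j$, and (c) gives the bound $CB/n$.

It remains to show that $B^*/B\to1$. We have $EB^*=B$. By (A.3), $\operatorname{Var}B^*\le CB^2(\eta+\eta^2)$, which settles the case $d=o(n^2)$.

Under Assumption 2.1, form $B_M^*$ from the truncated vectors $u_j^M$. By (c), $E(\sqrt{B^*}-\sqrt{B^*_M})^2\le CB\epsilon_M$. The square root of $EB_M^*$ is $\|\sum_{q\le M}a_q\Sigma^{\circ q}\|_F$, which is within $C\sqrt B\epsilon_M$ of $\sqrt B$. Conditional hypercontractivity gives $E\langle u_1^M,u_N^M\rangle^4\le C_MB^2$, so $\operatorname{Var}B_M^*\le C_MB^2/n$. Letting $n\to\infty$ and then $M\to\infty$ completes the proof. ∎

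### Appendix D: Proof of Theorem 2.5

For $t\in\{0,1\}^N$, a superscript $t$ indicates a statistic computed from the observations $\xi_jZ_j+t_j\mu$. No superscript means $t=0$. The actual data correspond to $t_j=1\{j\le n\}$, and permuted data correspond to other choices. All bounds below are uniform in $t$. Note that $\Delta\asymp n\|\mu\|^2$.

Put $\gamma_{jl}=(\xi_j^2+\xi_l^2)^{-1/2}$, so that $E\gamma_{jl}^2<\infty$. Write $s_{jl}^t=\theta_{jl}+\bar s_{jl}$ with $\theta_{jl}=E_\xi s_{jl}^t$. Then
$$\theta_{jl,i}=2\Phi\{(t_j-t_l)\mu_i\gamma_{jl}\}-1 .$$
Both $|\theta_{jl,i}|$ and $P_\xi(s^t_{jl,i}\ne s_{jl,i})$ are at most $|\mu_i|\gamma_{jl}$.

*Step 1: the corrected statistic.* Split $\tilde S^t-\tilde S$ into three sums over quadruples of distinct indices.

The first is $\kappa\sum\langle\theta_{jl},\theta_{j'l'}\rangle$, whose $L^1$ norm is at most $C\Delta$. For the actual data, dominated convergence and $\|\mu\|_\infty\to0$ give
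$$\langle\theta_{jl},\theta_{j'l'}\rangle=\frac2\pi\|\mu\|^2\{\gamma_{jl}\gamma_{j'l'}+o_{L^1}(1)\}.$$
Since $\int F'^2=E\gamma_{12}/\sqrt{2\pi}$, the law of large numbers for U-statistics shows that this sum equals $\Delta\{1+o_P(1)\}$.

The second is $2\kappa\sum\langle\theta_{jl},\bar s_{j'l'}\rangle$. By (a), each term has second moment at most $C\lambda_1\|\mu\|^2$. Two terms are orthogonal unless their pairs $(j',l')$ share an index. The second moment of the sum is thus at most
$$C\kappa^2(nm)^3N\lambda_1\|\mu\|^2\le C\lambda_1\Delta=o(B+\Delta^2).$$

The third is $\kappa\sum\{\langle\bar s_{jl},\bar s_{j'l'}\rangle-\langle s_{jl},s_{j'l'}\rangle\}$. By (c), each term has second moment at most $CB\|\mu\|_\infty$. Two terms are orthogonal unless both pairs of the second meet the indices of the first, which leaves at most $CN^2$ partners for each term. The second moment of the sum is at most $CB\|\mu\|_\infty=o(B)$.

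For the actual data we conclude that $\tilde S^t=\tilde S+\Delta+o_P(\sqrt B+\Delta)$. The estimator $\hat B$ is unchanged by a shift of either sample. Theorem 2.4 now proves (i).

*Step 2: the overlapping products.* Assume the conditions of (ii). Then $\sigma_*\sim p\sqrt\delta$, and both $\Delta$ and $\sqrt B$ are $o(\sigma_*)$.

The variable $D_i^t-D_i$ is $\kappa$ times a sum of at most $nmN$ terms. Each term involves at most three observations and has second moment at most $C|\mu_i|$. It shares an observation with at most $CmN$ other terms. Hence $E\operatorname{Var}_\xi(D_i^t-D_i)\le C|\mu_i|/n$.

Since $p\le n\sigma_*$ and $\|\mu\|^2\le C\sigma_*/n$, we have $\|\mu\|_1\le\sqrt p\,\|\mu\|\le C\sigma_*$. By (a),
$$E\operatorname{Var}_\xi\sum_i(D_i^t-D_i)\le C\lambda_1\|\mu\|_1/n\le C\sigma_*^2/n .$$

The conditional mean of each product in $D_i^t$ is an even function of $\mu_i$, by the symmetry $Z\mapsto-Z$. Differentiating the Gaussian density bounds its second derivative by $2\sum\xi_k^{-2}$, summed over the observations involved. Therefore
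$$E\Big|E_\xi\sum_i(D_i^t-D_i)\Big|\le C\|\mu\|^2=o(\sigma_*).$$
Together with Step 1, this gives $S^t-S=o_P(\sigma_*)$, uniformly in $t$.

*Step 3: the permutation p-value.* Let $\pi$ be a uniform random permutation of the observations, and let $S_\pi$ be the statistic after relabeling. Let $\hat p_\mu$ and $\hat p_0$ be the permutation p-values of the shifted and unshifted data. Step 2 applies to both the original and the permuted labels. For every $\epsilon>0$ it gives
$$E|\hat p_\mu-\hat p_0|\le P(|S_\pi-S|\le\epsilon\sigma_*)+o(1),$$
where the probability refers to the unshifted data.

Expansion (B.5) holds for both $S$ and $S_\pi$, and $Q=o_P(\sigma_*)$ because $EQ^2\le2B$. The permuted version of $\Psi_N$ has weights $c_{\pi(j)}$. The sum $\sum_jc_jc_{\pi(j)}$ has mean zero and variance $1/(N-1)$. Lindeberg's theorem for finite dimensional projections, together with marginal tightness, shows that the two versions of $\Psi_N$ converge jointly to independent copies of $\Psi$.

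Every subsequential limit of $(S_\pi-S)/\sigma_*$ is thus the difference of two independent copies of $x\Lambda+y\Omega$, for some $x^2+y^2=1$. This law is continuous. Letting $\epsilon\to0$ gives $\hat p_\mu-\hat p_0\to0$ in probability. Since $P(\hat p_0\le a)\le a$ for all $a$, part (ii) follows. ∎
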